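# Minimax Greedy Prediction for High-Dimensional Time Series with Measurement Errors

Claude

*Autonomous unpublished manuscript*

## Abstract

Huang (2017) bounded the prediction error of the orthogonal greedy algorithm (OGA) for weakly sparse time series regression with measurement errors. His best rate is $(p/n^{q_1/2})^{1/q_1}$, where the regression errors have $q_1$ moments and the normalized sample covariances have $2q_2>2q_1$ moments. We show that the minimax rate in this setting is $(p/n^{q_2})^{1/(2q_2-1)}$. It is attained by a stabilized OGA that needs only two moments of the regression errors and no $\ell_1$ condition on regressions among the predictors. When $q_2\le 2q_1-1$, consistent prediction is possible exactly when $p=o(n^{q_2})$. We also sharpen the rate of ordinary OGA, prove that in high dimensions no stopping rule makes it minimax, and obtain selection consistency under much larger measurement errors.

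**Keywords:** High-dimensional, measurement error, minimax rate, OGA, polynomial moments, time series.

## 1 Introduction

Let $(x_t,\eta_t,\xi_t)$ be a mean-zero stationary series with $x_t,\eta_t\in\mathbb R^p$, and suppose that we observe
$$y_t=\beta^Tx_t+\xi_t,\qquad w_t=x_t+\eta_t,\qquad t=1,\dots,n.$$
Here $\eta_t$ is the measurement error in the regressors. An error in the response is included in $\xi_t$. Put $\Sigma_x=E(x_tx_t^T)$ and $\Sigma=E(w_tw_t^T)$, with $\Sigma$ invertible. The best linear predictor of $y_t$ from $w_t$ has coefficient vector $\beta^\star=\Sigma^{-1}\Sigma_x\beta$. The empirical prediction error of $b\in\mathbb R^p$ is
$$\mathcal E(b)=\frac1n\sum_{t=1}^n\{(b-\beta^\star)^Tw_t\}^2 .$$

Building on Ing and Lai (2011), Huang (2017, Theorem 1) proved that $m$ steps of OGA have error $O_p(m^{-1}+mp^{2/q_1}/n)$, uniformly in $m\le K=O(\sqrt n/p^{1/q_1})$. In this range the bound is $O_p(1/m)$, so its strength is measured by the largest admissible horizon $K$.

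Related work on greedy methods covers misspecified time series (Hsu, Ing and Tong, 2019), sparser coefficients under exponential-type concentration (Ing, 2020), and unit roots (Huang, Ing and Tsay, 2025). Loh and Wainwright (2012) and Datta and Zou (2017) estimate $\beta$ using knowledge of the error covariance. Quantitative dependence conditions permit sharper tail bounds or truncation arguments (Wu and Wu, 2016; Wang and Tsay, 2023), but Huang's setting has no such conditions.

The closest results rely on moment bounds and a union bound. Suppose that the normalized sample covariances and scores have $2q$ moments. Sancetta (2016, Theorem 2) obtains the out-of-sample rate $p^{1/q}/\sqrt n$ for constrained greedy algorithms. For the Lasso the union bound leads to the penalty level $(p/n^q)^{1/(2q)}$, as in Adamek, Smeekes and Wilms (2023), and the usual slow-rate argument gives that same rate on an $\ell_1$ ball. We are not aware of matching lower bounds for these rates.

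This paper determines the optimal rate, which is faster than all of these union-bound rates. In Huang's notation the comparison is as follows.

| Result | Best rate | $q_1=4,\ q_2=5,\ p=n^{3/2}$ |
|---|---|---|
| Huang (2017), OGA | $(p/n^{q_1/2})^{1/q_1}$ | $n^{-1/8}$ |
| Theorem 2, OGA | $(p/n^{q_1/2})^{1/(q_1-1)}$ | $n^{-1/6}$ |
| Theorem 1, stabilized OGA | $(p/n^{q_2})^{1/(2q_2-1)}$ | $n^{-7/18}$ |
| Theorem 4, lower bound for all methods | $(p/n^{q_2})^{1/(2q_2-1)}$ | $n^{-7/18}$ |

We assume $p/\sqrt n\to\infty$ throughout. The last two rows match for all $q_2>q_1\ge2$ on Huang's range $p=o(n^{q_1/2})$. If $q_2\le2q_1-1$, they match for all $p=o(n^{q_2})$.

In this larger range the sample covariance matrix can have nearly singular $2\times2$ principal submatrices, even if $\Sigma$ is diagonal. The proof of Theorem 1 therefore uses no sample eigenvalue bound. A penalty of exponent $3/2$ absorbs the few large scores, and its bias is controlled along one nonrandom direction.

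Section 2 defines the algorithms. Section 3 gives the convergence rates, Section 4 treats model selection, and Section 5 gives the lower bounds. Three lemmas are proved in the Appendix.

## 2 OGA and Stabilized OGA

Let $Y=(y_1,\dots,y_n)^T$, and let $W$ have rows $w_t^T$ and columns $W_j$. Write $\langle u,v\rangle_n=u^Tv/n$ and $\|v\|_n^2=\langle v,v\rangle_n$. Let $\hat\Sigma=W^TW/n$ and $\hat\Sigma_x=n^{-1}\sum_tx_tx_t^T$, and let $e_j$ be the $j$th unit vector.

OGA starts from $\tilde b_0=0$. At step $m+1$ it adds an index maximizing $|\langle Y-W\tilde b_m,W_j\rangle_n|/\|W_j\|_n$, and $\tilde b_{m+1}$ is a least squares fit on the selected indices.

Stabilized OGA changes the normalization and the refit. For an integer horizon $K\ge1$, define
$$a_j=1+\frac1n\sum_{t=1}^n(y_t^2+w_{tj}^2)w_{tj}^2,\qquad \|b\|_a=\sum_{j=1}^pa_j|b_j|,$$
$$F(b)=\|Y-Wb\|_n^2+\frac{\|b\|_a^2}{K}+\frac1{\sqrt K}\sum_{j=1}^p|b_j|^{3/2}.$$
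Start from $\hat J_0=\emptyset$ and $\hat b_0=0$. For $0\le m<K$, set
$$\hat j_{m+1}=\arg\max_{j\notin\hat J_m}\frac{|\langle Y-W\hat b_m,W_j\rangle_n|}{a_j},\qquad \hat J_{m+1}=\hat J_m\cup\{\hat j_{m+1}\},$$
$$\hat b_{m+1}=\arg\min\{F(b):\operatorname{supp}(b)\subseteq\hat J_{m+1}\}.$$
Each step takes one pass over the columns and one strictly convex minimization in at most $K$ variables. The horizon is the only tuning parameter.

The separate ingredients have precedents. Data-dependent penalty weights are used by Belloni, Chen, Chernozhukov and Hansen (2012), and power penalties go back to Frank and Friedman (1993). Greedy convex minimization with full refitting is studied by Shalev-Shwartz, Srebro and Zhang (2010).

## 3 Uniform Convergence Rates of Empirical Prediction Error

Fix $4\le r\le2q$ and constants $C_0,\delta>0$. The model may change with $n$, so the $O_p$ bounds below are uniform over models with these constants.

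**(A1)** The sequence $\{\xi_t,\mathcal F_t\}$ is a martingale difference sequence, $w_t$ is $\mathcal F_{t-1}$-measurable, and $E(\xi_t^2\mid\mathcal F_{t-1})\le C_0$. The sequence $\{\eta_t,\tilde{\mathcal F}_t\}$ is a martingale difference sequence, $x_t$ is $\tilde{\mathcal F}_{t-1}$-measurable, and for all $t,j$,
$$E|x_{tj}|^r\le C_0,\qquad E(|\eta_{tj}|^r\mid\tilde{\mathcal F}_{t-1})\le C_0 .$$

**(A2)** For all $i,j$,
$$E|\sqrt n(\hat\Sigma-\Sigma)_{ij}|^{2q}\le C_0,\qquad E|\sqrt n(\hat\Sigma_x-\Sigma_x)_{ij}|^{2q}\le C_0.$$

**(A3)** $\|\beta\|_1+\|\beta^\star\|_1\le C_0$.

**(A4)$_K$** $\lambda_{\min}(\Sigma_{JJ})\ge\delta$ whenever $1\le\#(J)\le K$.

**Remark.** Huang's conditions (C1)–(C4) imply (A1)–(A3) with $r=2q_1$ and $q=q_2$. He also requires $q_1$ conditional moments of $\xi_t$ and a uniform bound on $\|\Sigma_{JJ}^{-1}\Sigma_{Ji}\|_1$. Theorem 1 needs neither. As in his theorem, the eigenvalue condition is imposed up to the horizon used, which is longer here. It holds for every $K$ if $\lambda_{\min}(\Sigma)\ge\delta$.

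Define
$$K^\ast=\min\Big\{(n^q/p)^{1/(2q-1)},\ n/p^{1/(r-1)}\Big\}.\tag{3.1}$$
The first term equals $\sqrt n(\sqrt n/p)^{1/(2q-1)}=o(\sqrt n)$. Hence, if $K=O(K^\ast)$, we may assume that $\max(K,K^\ast)\le\sqrt n\le p$. The first term is the minimum in each of these cases:

- $p\le n^{(r-1)/2}$, which includes Huang's range;
- $q\le r-1$ and $p\le n^q$.

**Theorem 1.** *Assume (A1)–(A3) and (A4)$_K$, with $K=O(K^\ast)$. Then*
$$\max_{1\le m\le K}\,m\,\mathcal E(\hat b_m)=O_p(1).$$
*In particular, in either case above, $K\asymp K^\ast$ gives $\mathcal E(\hat b_K)=O_p\{(p/n^q)^{1/(2q-1)}\}$.*

*Proof.* Let $R_K\ge0$ be the smallest number such that
$$F(b)-F(\beta^\star)\ge\frac12\mathcal E(b)+\frac{\|b\|_a^2}{2K}-\frac{R_K}K\qquad\text{for all }b\in\mathbb R^p.\tag{3.2}$$
Lemma 1 in the Appendix, with $v=\beta^\star$, gives
$$\max_{m\le K}m\,\mathcal E(\hat b_m)\le24(1+\|\beta^\star\|_a)^2+2R_K.\tag{3.3}$$
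Put $h_t=\beta^Tx_t$. Minkowski's inequality gives $E|h_t|^r\le C_0^{r+1}$. Since
$$E(y_t^2w_{tj}^2)\le2C_0Ew_{tj}^2+Eh_t^4+Ew_{tj}^4,$$
we have $\max_jEa_j=O(1)$, and so $\|\beta^\star\|_a=O_p(1)$. It remains to show that $R_K=O_p(1)$.

Fix $A\ge1$, and let $\Omega_A=\{\sum_t|h_t|^r\le An\}$. Then $P(\Omega_A^c)\le C_0^{r+1}/A$. Put $\kappa=K/K^\ast$. Below, $C$ denotes constants depending only on $C_0,\delta,q,r,A$ and an upper bound for $\kappa$.

Write $\Delta=b-\beta^\star$ and $Z=W^T(Y-W\beta^\star)/n$. Define
$$g_j=\frac{3\operatorname{sgn}(\beta_j^\star)|\beta_j^\star|^{1/2}}{2\sqrt K},\qquad D_j=\frac{|b_j|^{3/2}-|\beta_j^\star|^{3/2}}{\sqrt K}-g_j\Delta_j .$$
By convexity $D_j\ge0$, and
$$F(b)-F(\beta^\star)=\mathcal E(b)+\frac{\|b\|_a^2-\|\beta^\star\|_a^2}K+\sum_jD_j+(g-2Z)^T\Delta.\tag{3.4}$$

We represent $g$ approximately as $\Sigma u$, in the spirit of the source conditions of Burger and Osher (2004). The vector $g$ is nonrandom, and $\|g\|_2^2=9\|\beta^\star\|_1/(4K)$. Lemma 2 therefore supplies a nonrandom $u$ with
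$$u^T\Sigma u\le C/K,\qquad\|u\|_1\le C,\qquad\|g-\Sigma u\|_\infty\le C/K.$$
Let $\zeta_j$ be the variables that Lemma 3 associates with this $u$. On $\Omega_A$,
$$\begin{aligned}(g-2Z)^T\Delta&=\langle Wu,W\Delta\rangle_n+(g-\Sigma u)^T\Delta-\{2Z+(\hat\Sigma-\Sigma)u\}^T\Delta\\&\ge-\tfrac12\mathcal E(b)-\tfrac12u^T\hat\Sigma u-\frac CK\|\Delta\|_a-\sum_j\zeta_j|\Delta_j|.\end{aligned}\tag{3.5}$$

We claim that
$$\zeta_j|\Delta_j|\le D_j+\zeta_j|\beta_j^\star|+16K\zeta_j^3.\tag{3.6}$$
This is clear if $|\Delta_j|\le|\beta_j^\star|$. Otherwise the segment from $\beta_j^\star$ to $b_j$ lies in $[-2|\Delta_j|,2|\Delta_j|]$. The function $|t|^{3/2}$ has an absolutely continuous derivative, and its second derivative is $\frac34|t|^{-1/2}$ for $t\ne0$. Hence
$$D_j\ge\frac{3\Delta_j^2}{8\sqrt{2K|\Delta_j|}}\ge\frac{|\Delta_j|^{3/2}}{4\sqrt K}.$$
Thus $\zeta_j|\Delta_j|>D_j$ forces $|\Delta_j|<16K\zeta_j^2$, which proves (3.6).

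Now combine (3.4)–(3.6), using $C\|\Delta\|_a\le\frac12\|b\|_a^2+\frac12C^2+C\|\beta^\star\|_a$. On $\Omega_A$ this gives
$$R_K\le C(1+\|\beta^\star\|_a)^2+S_K,\tag{3.7}$$
where
$$S_K=K|u^T(\hat\Sigma-\Sigma)u|+\sum_jK\zeta_j|\beta_j^\star|+\frac{16}K\sum_j(K\zeta_j)^3 .$$
By (A2), (A3) and Lemma 3,
$$ES_K\le C\Big(\frac K{\sqrt n}+\frac{\kappa K}p+\kappa\Big)\le C\,\frac K{K^\ast}.\tag{3.8}$$
Since $A$ is arbitrary, $R_K=O_p(1)$. ∎

The horizon can be chosen without knowing $q$ or $r$, by a comparison of Lepski's type. Let $\mathcal G=\{1,2,4,\dots\}\cap[1,\sqrt n]$, and let $\hat b^{(k)}$ be the last iterate with horizon $k$. Take any $\ell_n\to\infty$, however slowly. Let $\hat K$ be the largest $k\in\mathcal G$ such that
$$\|W(\hat b^{(k)}-\hat b^{(k')})\|_n^2\le\ell_n/k'\qquad\text{for all }k'\in\mathcal G,\ k'\le k.$$

**Corollary 1.** *For every $K$ satisfying the hypotheses of Theorem 1, $P\{\mathcal E(\hat b^{(\hat K)})\le5\ell_n/K\}\to1$.*

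*Proof.* Inequalities (3.3), (3.7) and (3.8) hold with the same constants for all horizons $k\le K$. Also $\sum_{k\in\mathcal G,\,k\le K}ES_k\le2CK/K^\ast$. Hence, with probability tending to one, $\mathcal E(\hat b^{(k)})\le\ell_n/(4k)$ for all $k\in\mathcal G$ with $k\le K$.

Let $k_0>K/2$ be the largest such $k$. On this event the triangle inequality shows that $k_0$ passes the test, so $\hat K\ge k_0$. It follows that $\mathcal E(\hat b^{(\hat K)})^{1/2}\le\frac32(\ell_n/k_0)^{1/2}$. ∎

The next theorem lengthens Huang's horizon for OGA itself, again without a bound on $\|\Sigma_{JJ}^{-1}\Sigma_{Ji}\|_1$.

**Theorem 2.** *Assume (A1)–(A3) with $r=2q_1$ and $q>q_1\ge2$. Assume also (A4)$_{2K}$ and $E(|\xi_t|^{q_1}\mid\mathcal F_{t-1})\le C_0$. If $K=O\{(n^{q_1/2}/p)^{1/(q_1-1)}\}$, then*
$$\max_{1\le m\le K}m\,\mathcal E(\tilde b_m)=O_p(1).$$

*Proof.* The condition on $K$ says that $K(p/K)^{1/q_1}=O(\sqrt n)$, and it implies $K=o(\sqrt n)=o(p)$. The Burkholder–Rosenthal inequality (6.1), the decomposition (6.2) and (A2) give $E|\sqrt nZ_j|^{q_1}\le C$. By Hölder's inequality,
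$$\max_{\#(J)\le2K}\|Z_J\|_2\le(2K)^{1/2-1/q_1}\Big(\sum_j|Z_j|^{q_1}\Big)^{1/q_1}=O_p(K^{-1/2}).$$
In the same way, for the Frobenius norm,
$$\max_{\#(J)\le2K}\|(\hat\Sigma-\Sigma)_{JJ}\|_F\le(2K)^{1-1/q}\Big(\sum_{i,j}|(\hat\Sigma-\Sigma)_{ij}|^{2q}\Big)^{1/(2q)}=O_p\{(K/p)^{1/q_1-1/q}\}.$$
This is $o_p(1)$. With probability tending to one, all these matrices $\hat\Sigma_{JJ}$ therefore have smallest eigenvalue at least $\delta/2$.

Barron, Cohen, Dahmen and DeVore (2008, Theorem 2.3) proved the deterministic inequality
$$\|Y-W\tilde b_m\|_n^2\le\|Y-Wb\|_n^2+\frac4m\Big(\sum_j|b_j|\,\|W_j\|_n\Big)^2\qquad(b\in\mathbb R^p).$$
Taking $b=\beta^\star$ gives $\mathcal E(\tilde b_m)\le2Z^T(\tilde b_m-\beta^\star)+O_p(1)/m$.

Let $v$ be as in Lemma 2(ii). Then $\mathcal E(v)=O_p(1/K)$ and $Z^T(v-\beta^\star)=O_p(n^{-1/2})$. Since $\tilde b_m-v$ has at most $2K$ nonzero entries,
$$|Z^T(\tilde b_m-v)|\le O_p(K^{-1/2})\{\mathcal E(\tilde b_m)^{1/2}+\mathcal E(v)^{1/2}\}.$$
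None of the $O_p$ terms depends on $m$. Solving the resulting quadratic inequality for $\mathcal E(\tilde b_m)^{1/2}$ completes the proof. ∎

## 4 Sure Screening and Selection Consistency

Let $N=\{j:\beta_j\ne0\}$ be nonempty, and put
$$s=\#(N),\qquad L=\min_{j\in N}|\beta_j^\star|,\qquad\tau^2=E\Big(\sum_{j\notin N}\beta_j^\star w_{tj}\Big)^2 .$$
The number $\tau$ measures the signal that measurement errors move onto irrelevant variables.

We apply the trimming idea of Ing and Lai (2011) to $F$. For a threshold $\omega=\omega_n$, define
$$Q(J)=\min_{\operatorname{supp}(b)\subseteq J}F(b),\qquad\hat N=\{j\in\hat J_K:Q(\hat J_K\setminus\{j\})>Q(\hat J_K)+\omega\}.$$

**Theorem 3.** *In addition to the hypotheses of Theorem 1, assume that $K=O\{\sqrt n/(sp)^{1/(2q)}\}$ and $KL^2\to\infty$. Then $P(N\subseteq\hat J_K)\to1$. If also $K^{-1}+\tau^2=o(\omega)$ and $\omega=o(L^2)$, then $P(\hat N=N)\to1$.*

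*Proof.* For $j\in N$, Lemma 2 with $g=e_j$ gives a nonrandom $u_j$ with
$$u_j^T\Sigma u_j\le C,\qquad\|u_j\|_1\le C\sqrt K,\qquad\|e_j-\Sigma u_j\|_\infty\le C/\sqrt K.$$
By (A2), Minkowski's inequality and a union bound over $sp$ terms,
$$\max_{j\in N}\|(\hat\Sigma-\Sigma)u_j\|_\infty=O_p\{(sp)^{1/(2q)}\sqrt{K/n}\}=O_p(K^{-1/2}).$$
Consequently $\max_{j\in N}\|Wu_j\|_n^2=O_p(1)$. For $\Delta=b-\beta^\star$,
$$\Delta_j=\langle Wu_j,W\Delta\rangle_n+(e_j-\hat\Sigma u_j)^T\Delta .$$
Hence $\max_{j\in N}\Delta_j^2\le O_p(1)\{\mathcal E(b)+(\|b\|_a^2+1)/K\}$, uniformly in $b$. By (3.2), there is a positive $\Lambda=O_p(1)$ such that
$$\inf\{F(b):b_j=0\text{ for some }j\in N\}\ge F(\beta^\star)+L^2/\Lambda-O_p(1/K).\tag{4.1}$$
Lemma 1 and (3.2) also give
$$Q(\hat J_K)=F(\hat b_K)=F(\beta^\star)+O_p(1/K).\tag{4.2}$$
Since $KL^2\to\infty$, these two displays imply $P(N\subseteq\hat J_K)\to1$. When $\omega=o(L^2)$, they also imply $P(N\subseteq\hat N)\to1$.

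Now suppose that $N\subseteq\hat J_K$ and $j\in\hat J_K\setminus N$. Split $\beta^\star=\beta^\star_N+\beta^\star_{N^c}$ according to support. Then $Q(\hat J_K\setminus\{j\})\le F(\beta_N^\star)$. Setting coordinates to zero does not increase either penalty, and $EZ_i^2\le C/n$ for all $i$ by (6.2). Therefore
$$F(\beta_N^\star)-F(\beta^\star)\le\|W\beta^\star_{N^c}\|_n^2+2Z^T\beta^\star_{N^c}=O_p(\tau^2+n^{-1/2})=o_p(\omega).$$
This bound does not depend on $j$. With (4.2) it gives $P(\hat N\subseteq N)\to1$. ∎

**Remark.** Take $K\asymp\sqrt n/p^{1/q_1}$. Huang's conditions (C6) and (C7) give $KL^2\to\infty$ and $\tau=O(1/K)$, and $s\le p$ gives the required bound on $K$. Thus Theorem 3 covers the models of his Theorem 4.

His conditions force $\tau=o(L^2)$, whereas Theorem 3 needs only $\tau=o(L)$. For example, $\tau=0$ if $\Sigma_x$ and $\Sigma$ are block diagonal with respect to $(N,N^c)$, so in that case the measurement errors need not vanish. If $s$ and $1/L$ are bounded, $\tau\to0$ and $q\le r-1$, then suitable $K$ and $\omega$ exist for all $p=o(n^q)$.

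## 5 Lower Bounds

Call a stationary model *regular* if:

- it satisfies (A1)–(A3) with $r=2q$ and a sufficiently large constant $C_0=C_0(q)$;
- the processes $x,\eta,\xi$ are independent, $\eta_t$ has diagonal covariance, and the $\xi_t$ are i.i.d. $N(0,1)$;
- $\lambda_{\min}(\Sigma)\ge1$, and $\|\Sigma_{JJ}^{-1}\Sigma_{Ji}\|_1\le1$ for all $J$ and $i\notin J$.

Regular models satisfy our assumptions for every $r\in[4,2q]$. They also satisfy Huang's moment, sparsity and design conditions with $q_2=q$ and any $2\le q_1<q$.

In the constructions below, $\mathcal F_t$ is generated by the whole of $x$ and $\eta$ together with $\xi_1,\dots,\xi_t$. The field $\tilde{\mathcal F}_t$ is generated by the whole of $x$ together with $\eta_1,\dots,\eta_t$.

**Theorem 4.** *With the infimum over all $\mathbb R^n$-valued estimators $\hat f$ and the supremum over regular models,*
$$\liminf_{n\to\infty}\ \inf_{\hat f}\ \sup_P\ P\Big(\|\hat f-W\beta^\star\|_n^2\ge\frac1{512}\min\{1,(p/n^q)^{1/(2q-1)}\}\Big)\ge\frac12 .$$

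*Proof.* We use Le Cam's mixture method. Let $k=\lceil(n^q/p)^{1/(2q-1)}\rceil$, so that $k\le p-1$ for large $n$. Let $\Theta$ consist of the vectors $\theta\in\mathbb R^p$ with $\theta_1=0$ and exactly $k$ nonzero entries, each equal to $\pm1/(2k)$. Then $\|\theta\|_1=1/2$ and $\|\theta\|_2^2=1/(4k)$.

Put $A_\theta=e_1\theta^T+\theta e_1^T$. Under $P_\theta$, let the observations be i.i.d. with
$$x_t\sim N(0,I+A_\theta),\qquad\eta_t\sim N(0,I),\qquad\beta=e_1 .$$
Here $\Sigma=2I+A_\theta$, and the $\ell_1$ and $\ell_2$ operator norms of $A_\theta$ are at most $1/2$. Hence $\lambda_{\min}(\Sigma)\ge3/2$ and $\|\Sigma_{JJ}^{-1}\Sigma_{Ji}\|_1\le1/3$. Direct multiplication gives
$$\beta_\theta^\star=e_1-\Sigma^{-1}e_1=e_1-\frac{2e_1-\theta}{4-\|\theta\|_2^2}.$$
So $P_\theta$ is regular.

Let $\bar P$ be the stationary law obtained by drawing $\theta$ uniformly from $\Theta$ once and then sampling from $P_\theta$. Under $\bar P$ we have $\Sigma_x=I$, $\Sigma=2I$ and $\beta^\star=e_1/2$.

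Given $\theta$, every sample covariance is within $C/\sqrt n$ of its conditional mean in $L^{2q}$. The conditional and unconditional means differ only in the entries $(1,j)$ and $(j,1)$, where they differ by $\theta_j$. By the choice of $k$,
$$E|\sqrt n\,\theta_j|^{2q}\le n^q\,\frac k{p-1}\,(2k)^{-2q}\le1 .$$
Thus (A2) holds, and $\bar P$ is regular too.

For $d=\beta_\theta^\star-e_1/2$ we have $\|d\|_2^2\ge\|\theta\|_2^2/16=1/(64k)$. Under $P_\theta$, the variable $\|Wd\|_n^2$ is distributed as $(d^T\Sigma d)\chi_n^2/n$. It is therefore at least $1/(64k)$ with probability $1-o(1)$, uniformly in $\theta$. On that event, $\hat f$ has squared distance at least $1/(256k)$ from one of $W\beta_\theta^\star$ and $We_1/2$. Averaging over $\theta$ yields
$$\frac1{\#(\Theta)}\sum_\theta P_\theta\Big(\|\hat f-W\beta_\theta^\star\|_n^2\ge\frac1{256k}\Big)+\bar P\Big(\|\hat f-We_1/2\|_n^2\ge\frac1{256k}\Big)\ge1-o(1).$$
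Finally, $k\le2\max\{1,(n^q/p)^{1/(2q-1)}\}$. ∎

The last theorem shows why OGA has to be modified.

**Theorem 5.** *Let $n^{q/2}\le p=o(n^q)$ and $\epsilon=(p/n^q)^{1/(2q)}$. There are regular models in which, with probability tending to one, OGA satisfies*
$$\min_{m\le2}\mathcal E(\tilde b_m)\ge\epsilon/17,\qquad\inf_{m\ge3}\mathcal E(\tilde b_m)\ge1/3 .$$
*Since $\epsilon/(p/n^q)^{1/(2q-1)}\to\infty$, no stopping rule makes OGA minimax in this range.*

*Proof.* We have $n^{-1/4}\le\epsilon\to0$. Let $k=\lceil1/\epsilon\rceil$ and $\beta=e_1+\frac\epsilon4\sum_{j=2}^{k+1}e_j$. Draw distinct indices $i,i'$ uniformly from $\{k+2,\dots,p\}$, and draw independent uniform signs $\sigma,\sigma'$. Set
$$x_{ti}=\sigma(\sqrt{1-\epsilon^2}\,z_t+\epsilon x_{t1}),\qquad x_{ti'}=\sigma'(\sqrt{1-\epsilon^2}\,z_t-\epsilon x_{t1}).$$
Let all other $x_{tj}$, and all $z_t,\xi_t,\eta_{t1}$, be independent $N(0,1)$. Let $\eta_{tj}=0$ for $j\ge2$.

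Then $\Sigma_x=I$, $\Sigma=\operatorname{diag}(2,1,\dots,1)$ and $\beta^\star=\beta-e_1/2$. The random conditional covariances contribute $O(n^q\epsilon^{2q}/p+n^q/p^2)=O(1)$ to the moments in (A2). So the model is regular.

Condition on the indices and signs. Signs do not affect the fitted values of OGA, so take both to be positive. All sample second moments of $(y_t,w_t)$ are uniformly within $O_p(\sqrt{\log p/n})=o_p(\epsilon)$ of their conditional means. The first three selections involve only the inverses of well-conditioned Gram matrices of order at most two. Their selection statistics therefore equal the following population values up to $o_p(\epsilon)$.

1. Index $1$ has value $1/\sqrt2$, and all others have value at most $\epsilon$.
2. After index $1$ is fitted, $i$ and $i'$ have value $\epsilon/2$, and all others have value at most $\epsilon/4$.
3. After one of $i,i'$ is also fitted, the other has value
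$$\frac\epsilon2\Big(1+\frac{1-3\epsilon^2/2}{1-\epsilon^2/2}\Big)=\epsilon(1+o(1)),$$
and all remaining indices have value at most $\epsilon/4$.

With probability tending to one, the first three indices are thus $1,i,i'$.

For $m\ge3$, the selected span contains $V=(x_{t1}-w_{t1}/2)_{t\le n}$. Also $Y-W\beta^\star=\xi+V$, where $\xi=(\xi_t)_{t\le n}$. The least squares residual is orthogonal to $V$, so the Cauchy–Schwarz inequality gives
$$\mathcal E(\tilde b_m)\ge\frac{\langle\xi+V,V\rangle_n^2}{\|V\|_n^2}\xrightarrow{p}\frac12 .$$

For $m\le2$, the error is at least the squared distance from $\frac\epsilon4\sum_{j=2}^{k+1}W_j$ to the span of $W_1,W_i,W_{i'}$. By independence, this squared distance is distributed as $(k\epsilon^2/16)\chi^2_{n-3}/n$. It exceeds $\epsilon/17$ with probability tending to one. ∎

**Remark.** The mixtures above are stationary but not ergodic, as Huang's conditions allow. The lower bounds do not rule out faster rates under additional uniform mixing assumptions. We also do not claim optimality when the second term of (3.1) is the smaller one. For $p\le n^q$, that requires both $q>r-1$ and $p>n^{(r-1)/2}$, which is outside Huang's range.

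## Appendix

Write $E_{t-1}$ for conditional expectation given the relevant field at time $t-1$. The Burkholder–Rosenthal inequality (Hall and Heyde, 1980, Theorem 2.12) states that, for martingale differences $d_t$ and $\rho\ge2$,
$$E\Big|\sum_td_t\Big|^\rho\le C_\rho\Big\{E\Big(\sum_tE_{t-1}d_t^2\Big)^{\rho/2}+\sum_tE|d_t|^\rho\Big\}.\tag{6.1}$$
Since $\Sigma_x\beta=\Sigma\beta^\star$, the score decomposes as
$$Z=Z^\xi+Z^\eta+(\hat\Sigma_x-\Sigma_x)\beta-(\hat\Sigma-\Sigma)\beta^\star,\tag{6.2}$$
where $Z^\xi=n^{-1}\sum_t\xi_tw_t$ and $Z^\eta=n^{-1}\sum_th_t\eta_t$ are averages of martingale differences.

**Lemma 1.** *For all data, all $v\in\mathbb R^p$ and $1\le m\le K\le p$,*
$$F(\hat b_m)-F(v)\le\frac{12(1+\|v\|_a)^2}{m+2}.$$

**Lemma 2.** *Assume (A1), (A3) and (A4)$_K$.*

*(i) For every nonrandom $g\in\mathbb R^p$ there is a nonrandom $u$ with*
$$u^T\Sigma u+\|u\|_1^2/K\le C\|g\|_2^2,\qquad\|g-\Sigma u\|_\infty\le\|u\|_1/K.$$

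*(ii) There is a nonrandom $v$ with at most $K$ nonzero entries such that $\|v\|_1\le\|\beta^\star\|_1$ and $E\,\mathcal E(v)\le C/K$.*

**Lemma 3.** *Assume (A1)–(A3) and $\kappa=K/K^\ast=O(1)$. Fix $A\ge1$ and a nonrandom $u$ with $\|u\|_1\le C$. There are random variables $\zeta_j\ge0$ with*
$$E\{K\zeta_j+(K\zeta_j)^3\}\le C\kappa K/p$$
*such that, on $\Omega_A$ and for all $j$,*
$$|2Z_j+\{(\hat\Sigma-\Sigma)u\}_j|\le Ca_j/K+\zeta_j.$$

*Proof of Lemma 1.* We adapt the standard recursion for greedy convex minimization. Fix $0\le m<K$, and write $b=\hat b_m$, $J=\hat J_m$, $B=1+\|v\|_a$ and $\Gamma_m=F(\hat b_m)-F(v)$. Put
$$\mu=\max_{j\notin J}\Big(\frac{2|\langle Y-Wb,W_j\rangle_n|}{a_j}-\frac{2\|b\|_a}K\Big)_+ .$$
The one-sided derivative of $F$ at $b$ in the direction $v-b$ is a sum over coordinates. The coordinates in $J$ contribute a nonnegative total, because $b$ minimizes $F$ on $J$. A coordinate $j\notin J$ contributes
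$$-2\langle Y-Wb,W_j\rangle_nv_j+2\|b\|_aa_j|v_j|/K\ge-\mu a_j|v_j|.$$
Convexity now gives $\Gamma_m\le\mu B$.

Let $\gamma=2/(m+2)$, so that $1/K\le\gamma\le1$. Suppose first that $\Gamma_m>0$, and hence $\mu>0$. For $j=\hat j_{m+1}$, add $\pm te_j/a_j$ to $b$, with the sign of $\langle Y-Wb,W_j\rangle_n$. Since $a_j\ge1$ and $\|W_j\|_n\le a_j$,
$$\Gamma_{m+1}\le\Gamma_m-\mu t+2t^2+K^{-1/2}t^{3/2}\qquad(t\ge0).$$
The choice $t=\gamma B$ gives
$$\Gamma_{m+1}\le(1-\gamma)\Gamma_m+3B^2\gamma^2.$$
This also holds if $\Gamma_m\le0$, because $\Gamma_{m+1}\le\Gamma_m$.

For $m=0$ we obtain $\Gamma_1\le3B^2$. The lemma follows by induction, using $(m+1)/(m+2)^2\le1/(m+3)$. ∎

*Proof of Lemma 2.* We use Maurey's sampling argument, as in the transfer principle of Oliveira (2016). For $v\ne0$, let $V$ be the average of $K$ independent vectors, each equal to $\|v\|_1\operatorname{sgn}(v_j)e_j$ with probability $|v_j|/\|v\|_1$. Then $EV=v$, $\|V\|_1\le\|v\|_1$, and $V$ has at most $K$ nonzero entries. Moreover,
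$$E(V-v)^T\Sigma(V-v)\le\|v\|_1^2\max_j\Sigma_{jj}/K.$$
Applying this to $\beta^\star$ and choosing a suitable realization proves (ii). The case $\beta^\star=0$ is trivial.

With $M=\Sigma-\delta I$, condition (A4)$_K$ gives
$$0\le EV^TMV=\Big(1-\frac1K\Big)v^TMv+\frac{\|v\|_1}K\sum_j|v_j|M_{jj}.$$
For $K\ge2$ it follows that
$$\|v\|_2^2\le C\big(v^T\Sigma v+\|v\|_1^2/K\big)\qquad(v\in\mathbb R^p).\tag{6.3}$$
For $K=1$, (6.3) holds because $\|v\|_2\le\|v\|_1$.

Let $u$ minimize the coercive convex function $\frac12u^T\Sigma u+\|u\|_1^2/(2K)-g^Tu$. Then $g-\Sigma u=(\|u\|_1/K)z$ for some $z$ with $\|z\|_\infty\le1$ and $z^Tu=\|u\|_1$. This proves the second bound in (i). It also gives
$$u^T\Sigma u+\|u\|_1^2/K=g^Tu\le\|g\|_2\|u\|_2 ,$$
and (6.3) yields the first bound. ∎

*Proof of Lemma 3.* By (3.1),
$$\pi:=\Big(\frac{K^2}n\Big)^q+\frac{K^r}{n^{r-1}}\le(\kappa^{2q-1}+\kappa^{r-1})\frac Kp\le C\kappa\frac Kp .$$
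Call a random variable $z$ *small* if $E|Kz|^\rho\le C\pi$ for some $\rho\in\{r,2q\}$. It suffices to bound the quantity in the lemma, on $\Omega_A$, by $Ca_j/K+\sum_{l=1}^4|z_{jl}|$ with small $z_{jl}$. Indeed, since $a_j\ge1$ and $\rho\ge4$, we can then take
$$\zeta_j=\sum_{l=1}^4|z_{jl}|\,1\{K|z_{jl}|>1\}.$$
We treat the terms of (6.2) in turn.

*The covariance terms.* By (A2), (A3) and Minkowski's inequality, each coordinate of
$$2(\hat\Sigma_x-\Sigma_x)\beta+(\hat\Sigma-\Sigma)(u-2\beta^\star)$$
has $L^{2q}$ norm at most $C/\sqrt n$. It is therefore small.

*The term $Z^\xi_j$.* We use self-normalization; see Bercu and Touati (2008) for inequalities of this type. For all real $z$,
$$e^{z-z^2}\le1+z+z^2.$$
For $|z|\le1$ this follows from $e^z\le1+z+z^2$. For $|z|>1$, the left side is at most one and the right side is at least one. Hence, for $\lambda=\pm1/K$,
$$E_{t-1}\exp(\lambda\xi_tw_{tj}-\lambda^2\xi_t^2w_{tj}^2)\le\exp(\lambda^2C_0w_{tj}^2).$$
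Put
$$V_j=\frac1n\sum_t(\xi_t^2+C_0)w_{tj}^2,\qquad G_j=\Big(\frac nK|Z_j^\xi|-\frac n{K^2}V_j\Big)_+ .$$
Iterated conditioning and Markov's inequality give $P(G_j>x)\le2e^{-x}$ for $x\ge0$. Thus
$$|Z_j^\xi|\le V_j/K+KG_j/n,$$
and $KG_j/n$ is small with $\rho=2q$. Moreover, $\xi_t^2w_{tj}^2\le2y_t^2w_{tj}^2+h_t^4+w_{tj}^4$, and $n^{-1}\sum_th_t^4\le A^{4/r}$ on $\Omega_A$. So $V_j\le Ca_j$ on $\Omega_A$.

*The term $Z^\eta_j$.* Let $\bar h_t=h_t1\{\sum_{l\le t}|h_l|^r\le An\}$. This variable is $\tilde{\mathcal F}_{t-1}$-measurable and equals $h_t$ on $\Omega_A$. Also $\sum_t|\bar h_t|^r\le An$ always.

Put $d_t=\bar h_t\eta_{tj}$ and $T=n/K\ge\sqrt n$. Split $d_t$ into the martingale differences
$$d_t'=d_t1\{|d_t|\le T\}-E_{t-1}[d_t1\{|d_t|\le T\}],\qquad d_t''=d_t-d_t'.$$
By (A1) and $4\le r\le2q$,
$$\sum_tE_{t-1}(d_t')^2\le Cn,\qquad\sum_tE|d_t'|^{2q}\le CnT^{2q-r},$$
$$\sum_tE_{t-1}(d_t'')^2\le CnT^{2-r}\le C,\qquad\sum_tE|d_t''|^r\le Cn .$$
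Applying (6.1) with $\rho=2q$ and with $\rho=r$ gives
$$E\Big|\frac Kn\sum_td_t'\Big|^{2q}\le C\Big(\frac{n^q}{T^{2q}}+\frac n{T^r}\Big)=C\pi,\qquad E\Big|\frac Kn\sum_td_t''\Big|^r\le\frac{Cn}{T^r}\le C\pi .$$
Hence, on $\Omega_A$, $Z_j^\eta$ is the sum of two small variables. Together with the covariance term and $KG_j/n$, these give, up to constant factors, the four small variables required. ∎
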